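# On the Price of (Structured) Nonstationarity in Satisficing Regret Minimization: An Inverse-Ackermann Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisficing regret is bounded in realizable stationary bandits, but one unknown change point can raise it to $\Theta(\log T)$. Zhang, Zhu and Xie (2026), who proved the latter fact, asked which structural conditions restore bounded regret. We determine the minimax order in $T$ for *every* finite specification of how the set of satisficing arms may evolve, under a fixed margin around the threshold. The possible orders are
$$\log T,\quad \log\log T,\quad \log\log^{*}T,\quad \log\log\log^{*}T,\quad \log\log^{**}T,\quad \dots,\quad 1,$$
and an explicit combinatorial depth selects among them. With $K$ arms exactly $2K-1$ orders occur, all with at most one change point. For example, a three-armed version of the known hard instance has minimax regret $\Theta(\log\log^*T)$. Regret is bounded if and only if every admissible satisficing set contains a group of arms that, once jointly satisficing, stay so. Finally, a black-box transformation combines each optimal rate with logarithmic regret when the specification is wrong.

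## 1. Introduction

A satisficing decision maker looks for an action that meets a target, and does not care whether a better one exists (Simon 1956). In a multi-armed bandit, this objective is measured by *satisficing regret*, the total shortfall of the chosen arms' means below a threshold $S$. If rewards are stationary and some arm exceeds $S$, this regret can be kept bounded as the horizon $T$ grows (Michel et al. 2023, Feng et al. 2025).

Zhang, Zhu and Xie (2026) showed that this guarantee is fragile. With $L\ge2$ stationary segments, they proved a lower bound of order $L\log(T/L)$ and an upper bound of order $L\log T$. They also showed that regret is bounded again if one arm always exceeds the threshold and no arm crosses it downward. They left two problems open: to find necessary and sufficient structural conditions for bounded regret, and to attain the optimal rates of both regimes with one algorithm.

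Much prior knowledge lies between these regimes. A firm may know that products become obsolete in a certain order, or that two suppliers will not both fail, without knowing the current situation or when it will change. This leads to the question:

> *Given what is known about how arms may cross the threshold, how fast must satisficing regret grow?*

One might expect a dichotomy: either the learner has to detect a change and pays $\log T$, or it does not and pays a constant. In fact infinitely many rates lie in between.

### 1.1. Our Contributions

- In Section 3, we assign a *depth* to every finite set of admissible crossing patterns. In Section 4, we prove matching lower and upper bounds showing that the depth determines the minimax order in $T$ (Theorem 1). The logarithmic and bounded regimes of Zhang et al. are depths $1$ and $\infty$. The depths in between follow the inverse-Ackermann hierarchy.

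- The new rates arise in simple models. Suppose exactly one of $K$ arms is below the threshold, and this defect may move once, to the cyclically next arm. For $K=2$ this is the hard instance of Zhang et al., with regret $\Theta(\log T)$. The regret is $\Theta(\log\log^*T)$ for $K=3$, $\Theta(\log\log^{**}T)$ for $K=4$, and so on.

- In Section 5, we address both open problems. Theorem 4 characterizes the conditions on threshold crossings that allow bounded regret. In particular, an always-satisficing arm is not enough. Theorem 5 gives one policy that is order-optimal under a specified structure and has $O(L\log T)$ regret without it.

### 1.2. Related Work

**Bounded and Satisficing Regret.** Bounded regret from a known separating value goes back to the sequential tests of Lai and Robbins (1984); see also Bubeck et al. (2013). Our outer loop, which tries candidates until one survives an open-ended test, is in that tradition. Lattimore and Munos (2014) study bounded regret in structured bandits. These works, like Michel et al. (2023) and Feng et al. (2025), assume stationarity. The closest work is Zhang et al. (2026), whose reward model we adopt.

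**Change Detection and Nonstationary Bandits.** Logarithmic detection delays are classical (Lai 1998). Huang and Veeravalli (2025) give finite-horizon lower bounds and matching tests with growing thresholds. Our monitors are of this type, and resemble the windowed statistics of Zhang et al. Our Lemma 2 adapts the change-of-measure argument of this literature to arms that are sampled intermittently. Randomly timed exploration is used for dynamic regret by Auer et al. (2019) and Wei and Luo (2021). They randomize to catch changes, whereas we randomize to avoid them.

**Classification Results.** Our theorem is similar in spirit to the classification of finite partial-monitoring games (Bartók et al. 2014). Inverse-Ackermann bounds are familiar in data structures and discrete geometry (Tarjan 1975, Alon et al. 2008), and our induction over nested intervals has a similar form. We know of no earlier minimax regret of such an order.

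### 1.3. Notation

Intervals consist of integers, and $[n]=[1,n]$. We write $f^{(k)}$ for the $k$-fold iterate of $f$. On the positive integers, define
$$A_0(x)=x+1,\qquad A_1(x)=2^x,\qquad A_{i+1}(x)=A_i^{(x)}(1)\quad(i\ge1),$$
and let
$$\lambda_m(T)=\min\{k\ge0: A_m^{(k)}(1)\ge T\}.$$
Thus $\lambda_0(T)=T-1$, $\lambda_1(T)=\log^*T$, $\lambda_2(T)=\log^{**}T$, and each $\lambda_m$ tends to infinity. Every $A_i$ is strictly increasing, and
$$A_{i+1}(x)\ge 2^x,\qquad A_i^{(n)}(x)\le A_{i+1}(n+x)\qquad(i\ge0).\tag{1}$$
The first inequality follows by induction. The second is immediate for $i=0$, and otherwise follows from $x\le A_i^{(x)}(1)$.

Unless stated otherwise, the constants $c,C>0$ and those hidden in asymptotic notation depend only on $K$ and on the structure $\mathcal P$ and margin $\Delta$ defined next.

## 2. Problem Formulation

There are $K\ge2$ arms. An environment $\nu$ fixes means $\mu_t(a)\in[0,1]$ before play begins. In round $t\in[T]$, a possibly randomized policy $\pi$ pulls $a_t$ and observes $r_t=\mu_t(a_t)+\xi_t$. The noises are independent, centered and $1$-sub-Gaussian. The satisficing regret is
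$$R_T^S(\pi;\nu)=\mathbb E\sum_{t=1}^T\bigl(S-\mu_t(a_t)\bigr)_+ .$$

The *state* in round $t$ is the satisficing set $G_t=\{a:\mu_t(a)\ge S\}$. A pull is *bad* if $a_t\notin G_t$. A *phase* is a maximal interval on which the state is constant. Means may vary freely within a phase, so there are at most as many phases as stationary segments. Fix $0<\Delta\le\min\{S,1-S\}$.

**Assumption 1 (Realizability and Margin).** For all $t$ and $a$, we have $G_t\neq\emptyset$ and $|\mu_t(a)-S|\ge\Delta$.

A *pattern* is a nonempty finite sequence of nonempty subsets of $[K]$. A *structure* $\mathcal P$ is a nonempty finite set of patterns, and $L$ denotes their maximum length. An environment *obeys* $\mathcal P$ if the states of its successive phases form a subsequence of some pattern in $\mathcal P$. So a structure says which changes may happen, but not whether or when they do. Always-realizability, absence of down-crossings and prescribed orders of failure all take this form once the number of phases is bounded.

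Let $\mathcal E(\mathcal P,\Delta)$ be the set of environments that satisfy Assumption 1 and obey $\mathcal P$. We study
$$V_T(\mathcal P,\Delta)=\inf_\pi\ \sup_{\nu\in\mathcal E(\mathcal P,\Delta)}R_T^S(\pi;\nu).$$

## 3. A Peeling Framework for Threshold Crossings

### 3.1. Safe Arms and Depth

Let $\mathcal G$ be the collection of states that appear in $\mathcal P$. Write $G\rightsquigarrow G'$ if some pattern has $G$ at position $i$ and $G'$ at a position $j\ge i$. Define
$$\operatorname{Safe}(G)=\bigcap_{G':\,G\rightsquigarrow G'}G',\qquad \Phi(B)=\bigcap_{G\in\mathcal G:\,G\supseteq B}\operatorname{Safe}(G),$$
where an empty intersection equals $[K]$. The map $\Phi$ is monotone. In every environment obeying $\mathcal P$, and for all $s\le t$,
$$\operatorname{Safe}(G_s)\subseteq G_t,\qquad\text{and}\qquad B\subseteq G_s\ \Longrightarrow\ \Phi(B)\subseteq G_t.\tag{2}$$
Thus $\Phi(B)$ consists of the arms that can be trusted forever once all arms of $B$ have been satisficing simultaneously. A nonempty set $B$ is *persistent* if $B\subseteq\Phi(B)$.

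**Definition 1 (Depth).** For $H\in\mathcal G$, set
$$H_0=H,\qquad H_1=\operatorname{Safe}(H),\qquad H_{j+2}=\Phi(H_j).$$
Let $d(H)=\inf\{j:H_j=\emptyset\}$ and $d(\mathcal P)=\min_{H\in\mathcal G}d(H)$.

We have $H_0\supseteq H_1\supseteq H_2$, so by monotonicity the whole sequence is decreasing.

**Proposition 1.**

(a) $d(H)=\infty$ if and only if $H$ contains a persistent set.

(b) The possible depths of $K$-armed structures are $1,2,\dots,2K-2$ and $\infty$. Each is attained with $L\le2$.

(c) Let $D_i=[K]\setminus\{i\}$. The *moving-defect* structure $\{(D_1,D_2),\dots,(D_{K-1},D_K),(D_K,D_1)\}$ has depth $2K-3$.

The proof is in Section 6.1.

### 3.2. A Three-Armed Illustration

Here is the intuition for the moving defect with $K=3$. Suppose arm 3 is defective, so arm 1 may fail and arm 2 is safe. The learner would like to settle on arm 2. However, the rewards of arm 2 never exclude the alternative that arm 1 is defective and arm 2 is the next to fail. A failure of arm 2 at time $t$ would cost about $\log t$, so the evidence against this alternative must keep growing.

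The only free source of such evidence is arm 1, which may itself fail. The learner can sample it in short, randomly timed bursts, which a change point fixed in advance is unlikely to hit. A burst near time $s$ supplies enough evidence to last until time $2^s$, so $\log^*T$ bursts suffice.

Each burst may also suggest, falsely, that arm 1 has failed. Keeping false alarms rare over $M$ bursts makes a true failure cost $\log M$. The resulting regret is $\log\log^*T$. With more arms, the bursts are protected in turn by still rarer bursts, and each layer adds a star.

## 4. Regret Guarantees for Structured Nonstationarity

For $m\ge0$, define
$$\rho_{2m+1}(T)=\log\lambda_m(T),\qquad \rho_{2m+2}(T)=\log\log\lambda_m(T),\qquad \rho_\infty(T)=1.$$

| Depth $d$ | 1 | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
| Order of $\rho_d$ | $\log T$ | $\log\log T$ | $\log\log^*T$ | $\log\log\log^*T$ | $\log\log^{**}T$ | $1$ |

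These orders are distinct, because $\lambda_{m+1}(T)\le1+\log^*\lambda_m(T)$.

**Theorem 1 (Classification).** *For every structure $\mathcal P$ and margin $\Delta$,*
$$V_T(\mathcal P,\Delta)=\Theta\bigl(\rho_{d(\mathcal P)}(T)\bigr)\qquad\text{as }T\to\infty.$$

Theorem 1 combines Theorems 2 and 3 below. When $d(\mathcal P)=\infty$, the symbol $\Theta(1)$ means only that $V_T$ is bounded; it is zero if some arm belongs to every state. By Proposition 1, exactly $2K-1$ orders occur with $K$ arms, and the moving defect has regret $\Theta(\log\lambda_{K-2}(T))$.

### 4.1. Lower Bounds

**The Hard Instances.** Call $\nu\in\mathcal E(\mathcal P,\Delta)$ *simple* if its noise is standard Gaussian, its means lie in $\{S-\Delta,S+\Delta\}$, and it has at most one change point.

**Theorem 2.** *There are $c>0$ and $T_0$, depending only on $K$, with the following property. If $d=d(\mathcal P)<\infty$ and $T\ge T_0$, then every policy has regret at least $c\,\Delta\,\rho_d(T)$ in some simple environment.*

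The proof, in Section 6.2, has two ingredients. First, visiting an unsafe arm in each of $M$ prescribed time intervals costs order $\log M$. Second, a learner that stops sampling outside a set $B$ cannot keep trusting arms outside $\Phi(B)$. Iterating the second fact forces visits to unprotected arms in order $\lambda_m(T)$ intervals.

### 4.2. Upper Bounds

**Monitors.** For $\gamma\ge2$, the monitor $\operatorname{Mon}(\gamma)$ reads rewards $X_1,X_2,\dots$ of one arm. It *rings* at sample $n$ if, for some $w\in[n]$,
$$\sum_{i=n-w+1}^{n}(X_i-S)<-\sqrt{2w\log(\gamma n^3)}.$$

**Checkpoints.** For $j\ge1$, let $\mathcal C_j=\{A_{j+1}(k):k\ge1\}$. The smallest element of $\mathcal C_j$ is $2$, and the successor of $s$ in $\mathcal C_j$ is $A_j(s)$. Hence
$$\{2,4,16,65536,\dots\}=\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots.$$
Given $m\ge1$, the *level* of a checkpoint $s\in\mathcal C_1$ is the largest $j\le m$ with $s\in\mathcal C_j$. Its *index* is the integer $k$ with $s=A_{j+1}(k)$.

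**Algorithm 1 (Audit-Sat).** The inputs are $\mathcal P$, $S$ and $T$. Put $d=d(\mathcal P)$ and $\gamma_0=8K^2$. Cycle through the states $H\in\mathcal G$, running a *trial* for each. A trial uses only its own data and fresh randomness, and it ends as soon as one of its monitors rings.

*Trial for $H$ when $d=\infty$.* Choose a persistent $B\subseteq H$. Pull its arms cyclically, each feeding its own $\operatorname{Mon}(\gamma_0)$.

*Trial for $H$ when $d\in\{2m+1,2m+2\}$.* Put $B_j=H_{d-1-2j}$ for $j\in[0,m]$. Since $d(H)\ge d$,
$$\emptyset\ne B_0\subseteq\dots\subseteq B_m,\qquad B_j=\Phi(B_{j+1})\quad(j<m).$$
Here $B_m=H$ for odd $d$, and $B_m=\operatorname{Safe}(H)$ for even $d$.

1. **Screening (even $d$ only).**
   - Set $u=\lceil\log(2KL)+\log\log\lambda_m(T)\rceil$. Draw $g=4^i$ with probability $7\cdot8^{-i}$, $i\ge1$.
   - Run $L$ consecutive blocks, pulling every arm $gu$ times in each.
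   - End the trial unless, in every block, each arm in $H$ averages at least $S+\sqrt{2/g}$ and each other arm averages at most $S-\sqrt{2/g}$.

2. **Main stage.** Restart the clock at $1$.
   - If $m\ge1$, schedule one *audit* for each $s\in\mathcal C_1$. It lasts $n_s=\lfloor s^{1/3}\rfloor$ rounds, and its start is drawn uniformly from $[s,2s-n_s]$.
   - An audit of level $j$ and index $k$ pulls the arms of $B_j$ cyclically, each feeding a new $\operatorname{Mon}(\gamma_0k^2)$.
   - In all other rounds, pull a fixed *default arm* in $B_0$. These rewards feed a single $\operatorname{Mon}(\gamma_0)$.

The audit at $s$ lies within $[s,2s-1]$, so audits do not overlap.

**Theorem 3.** *For all sufficiently large $T$, Algorithm 1 has regret at most $C\rho_{d(\mathcal P)}(T)$ on every $\nu\in\mathcal E(\mathcal P,\Delta)$.*

The algorithm does not need $\Delta$, and it uses $T$ only when the depth is even. The proof is in Section 6.3.

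## 5. When Is Bounded Regret Achievable, and Can It Be Made Robust?

Theorem 1 and Proposition 1(a) give the following characterization.

**Theorem 4.** *$V_T(\mathcal P,\Delta)$ is bounded in $T$ if and only if every state contains a persistent set. Equivalently, every state must contain a nonempty set $B$ such that*
$$t\mapsto\mathbf 1\Bigl\{\min_{a\in B}\mu_t(a)\ge S\Bigr\}$$
*is nondecreasing in every environment obeying $\mathcal P$.*

So the no-down-crossing condition of Zhang et al. becomes necessary and sufficient when it is imposed on one group of arms per state. Three examples show the distinctions involved.

- The patterns $(\{1,2\},\{1\})$ and $(\{1,2\},\{2\})$ guarantee an always-satisficing arm. The depth is nevertheless $1$, and the regret is $\Theta(\log T)$.
- The patterns $(\{1,2\},\{2\})$ and $(\{1\})$ also guarantee that arm 2 never crosses the threshold. The depth is $2$, and the regret is $\Theta(\log\log T)$.
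- Under the patterns $(\{1,2,3\},\{1,2,4\},\{1,2\})$ and $(\{1,3,4\},\{2,3,4\},\{3,4\})$, every arm can cross downward. Regret is still bounded, because $\{1,2\}$ and $\{3,4\}$ are persistent.

The next theorem protects any policy against a misspecified structure.

**Theorem 5.** *Every policy $\pi$ can be converted, using only $K$, $S$ and $T$, into a policy $\pi^+$ with the following property. Let $\nu$ have $L'$ phases, all with nonempty states, and suppose every mean below $S$ is at most $S-\Delta$. Then*
$$R_T^S(\pi^+;\nu)\le1+\frac{KL'}{\Delta}\min\bigl\{20\,R_T^S(\pi;\nu),\ 38\log(2KT^3)\bigr\}.$$

Applied to Algorithm 1, this gives regret $O(\rho_{d(\mathcal P)}(T))$ when $\mathcal P$ is obeyed and $O(L'\log T)$ otherwise.

In particular, let $\mathcal P$ consist of all strictly increasing chains of states. It covers every environment without down-crossings. Its patterns have length at most $K$, and every singleton is persistent. The resulting policy therefore has regret independent of both $T$ and the number of stationary segments in that regime, and it keeps the logarithmic guarantee in general. This answers the second question of Zhang et al. The proof is in Section 6.4.

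## 6. Proofs

### 6.1. Proof of Proposition 1

**(a)** If no $H_j$ is empty, the decreasing sequence stabilizes at a nonempty set $B=\Phi(B)$. Conversely, if $B\subseteq H$ is persistent, monotonicity gives $B\subseteq H_{2i}$ for every $i$.

**(c)** By symmetry, take $H=D_K=[K-1]$. We have $\operatorname{Safe}(D_i)=[K]\setminus\{i,i+1\}$, with indices modulo $K$. For $j\in[K-1]$, the states containing $[j,K-1]$ are $D_K,D_1,\dots,D_{j-1}$. Hence
$$\Phi([j,K-1])=[j+1,K-1].\tag{3}$$
Since $H_1=[2,K-1]$, we obtain $H_{2i-1}=H_{2i}=[i+1,K-1]$ for $i\in[K-1]$. The first empty set has index $2K-3$.

**(b)** If $d(H)<\infty$, then by (a) the sets $H_{2i}$ decrease strictly until they are empty. So $d(H)\le2|H|$, which is at most $2K-2$ unless $H=[K]$. If $[K]$ is a state of finite depth, then no persistent set exists. In that case there is another state, and it too has finite depth. Hence every finite $d(\mathcal P)$ is at most $2K-2$.

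To attain $2K-2$, put $D_0=[K]$ and take the patterns $(D_K)$ and $(D_{i-1},D_i)$ for $i\in[K-1]$. The set $\{K\}$ is persistent, so only $H=D_K$ can have finite depth. Here $H_1=H$ and (3) still holds. Thus $H_{2i}=H_{2i+1}=[i+1,K-1]$, and $d(H)=2K-2$.

Adding arms that are never satisficing does not change the depth. This construction and (c) therefore give all smaller depths too. A structure with a single state has depth $\infty$. ∎

### 6.2. Proof of Theorem 2

Fix a policy. Let $N$ be the larger of $1$ and its maximum expected number of bad pulls over simple environments. Each bad pull costs $\Delta$ and $\rho_d(T)\to\infty$, so it suffices to prove $N\ge c\rho_d(T)$.

Let $\mathbb P_G$ be the law of the transcript in the simple environment with constant state $G$. Let $\mathcal H_t$ be the $\sigma$-field generated by $(a_1,r_1,\dots,a_t,r_t,a_{t+1})$, with a dummy action $a_{T+1}$. Including the next action allows us to stop just before a specified pull.

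**Lemma 1 (Change of Measure).** *Let $\mathbb P,\mathbb P'$ be the laws in two simple environments with means $\mu,\mu'$. Let $\sigma\le T$ be a stopping time such that, on every transcript, $\mu_t(a_t)\neq\mu'_t(a_t)$ for at most $n$ rounds $t\le\sigma$. Then*
$$\mathbb P'(E)^2\le e^n\,\mathbb P(E)\qquad\text{for all }E\in\mathcal H_\sigma.$$
*If $n=0$, the two laws agree on $\mathcal H_\sigma$.*

*Proof.* Put $\delta_t=\mu'_t(a_t)-\mu_t(a_t)\in[-1,1]$. The likelihood ratio on $\mathcal H_t$ is $\Lambda_t=\exp\sum_{i\le t}(\delta_i\xi_i-\delta_i^2/2)$, where $\xi_i=r_i-\mu_i(a_i)$. Under $\mathbb P$, the process $\Lambda_t^2\exp(-\sum_{i\le t}\delta_i^2)$ is a martingale of mean one. Hence $\mathbb E\Lambda_\sigma^2\le e^n$, and Cauchy–Schwarz applied to $\mathbb P'(E)=\mathbb E[\Lambda_\sigma\mathbf 1_E]$ gives the inequality. If $n=0$, then $\Lambda_\sigma=1$. ∎

**Bound the cost of repeated visits.**

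**Lemma 2.** *Let $G\in\mathcal G$ and $a\notin\operatorname{Safe}(G)$. Let $I_1,\dots,I_M\subseteq[T]$ be disjoint nonempty deterministic intervals, and put*
$$p=\frac1M\sum_{l=1}^M\mathbb P_G(a\text{ is pulled in }I_l).$$
*Then $p\log M\le15N$.*

*Proof.* Assume $p>0$. If $a\notin G$, then $pM\le N$ and we are done. Otherwise choose $G'$ with $G\rightsquigarrow G'$ and $a\notin G'$. Put
$$Z=G\setminus G',\qquad W=[K]\setminus G,\qquad n=\lceil4N/p\rceil\le5N/p.$$
It suffices to show $\log M\le3n$, so we may assume $M\ge n$.

Let $\tau_l$ be the first round of $I_l$. Let $\mathbb Q_l$ be the law in the simple environment with state $G$ before $\tau_l$ and state $G'$ from $\tau_l$ on. Its means differ from those under $\mathbb P_G$ only on arms in $Z\cup W$, and only from $\tau_l$ on. Define two events.

- $J_l$: the first pull in $Z\cup W$ at or after $\tau_l$ occurs within $I_l$ and belongs to $Z$.
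- $E_l$: $J_l$ holds, and at most $n$ pulls in $Z$ occur from $\tau_l$ until the next pull in $W$ (or until the horizon ends).

If $a$ is pulled in $I_l$ and no arm of $W$ is, then $J_l$ holds. Pulls in $W$ are bad under $\mathbb P_G$, so $\sum_l\mathbb P_G(J_l)\ge pM-N$. Stopping just before the first pull in $Z\cup W$ from $\tau_l$ on, Lemma 1 gives $\mathbb Q_l(J_l)=\mathbb P_G(J_l)$. On $J_l\setminus E_l$ there are more than $n$ bad pulls under $\mathbb Q_l$. Markov's inequality therefore yields
$$\frac1M\sum_l\mathbb Q_l(E_l)\ge p-\frac NM-\frac Nn\ge\frac p2.\tag{4}$$

Next, the pulls in $W$ cut the horizon into stretches, whose expected number under $\mathbb P_G$ is at most $N+1$. If $E_l$ holds, the first $Z$-pull in $I_l$ is among the last $n$ $Z$-pulls of its stretch. Different values of $l$ give different pulls. Hence
$$\sum_l\mathbb P_G(E_l)\le n(N+1)\le2nN.\tag{5}$$

Finally, counting from $\tau_l$, stop just before the first $W$-pull or the $(n+1)$-st $Z$-pull, whichever comes first, and at $T$ if neither occurs. The event $E_l$ is determined at this time, so Lemma 1 gives $\mathbb Q_l(E_l)^2\le e^n\mathbb P_G(E_l)$. With (4), (5) and Jensen's inequality, this gives $p^2/4\le2nNe^n/M$. Thus
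$$M\le 8nNe^n/p^2\le n^3e^n\le e^{3n}.\qquad∎$$

**Show that the learner cannot stay within a peeled set.** Choose $H$ with $d(H)=d\in\{2m+1,2m+2\}$, and note that $m\le K$. For $i\in[0,m]$, set
$$U_i=H_{d-2i},\qquad F_i=A_i^{(5)}.$$
Then $U_0=\emptyset$, and $U_i=\Phi(U_{i+1})$ for $i<m$.

**Lemma 3.** *There is an integer $s_0=s_0(K)$ such that, for all $i\in[0,m]$ and $s\ge\max\{s_0,N\}$ with $F_i(s)\le T$,*
$$\mathbb P_H\bigl(a_t\in U_i\text{ for all }s\le t<F_i(s)\bigr)\le\frac{i}{4K}.$$

*Proof.* We use induction on $i$. The case $i=0$ holds because $U_0$ is empty. Assume the claim for some $i<m$, and let $X$ be the event in the claim for $i+1$.

Put $M=A_1^{(3)}(s)$ and $I_l=[F_i^{(l-1)}(s),F_i^{(l)}(s)-1]$ for $l\in[M]$. These intervals end before $F_{i+1}(s)$. Indeed, $5M+s\le2^M$, so (1) gives
$$F_i^{(M)}(s)\le A_{i+1}(5M+s)\le A_{i+1}\bigl(A_1^{(4)}(s)\bigr)\le F_{i+1}(s).$$
On $X$, either all pulls in $I_l$ belong to $U_i$, or some arm of $U_{i+1}\setminus U_i$ is pulled in $I_l$. Applying the induction hypothesis to each $I_l$ and averaging, we get
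$$\mathbb P_H(X)\le\frac i{4K}+\sum_{a\in U_{i+1}\setminus U_i}q_a,\qquad q_a=\frac1M\sum_l\mathbb P_H(X,\ a\text{ is pulled in }I_l).$$

Fix such an arm $a$. Since $a\notin\Phi(U_{i+1})$, some state $G\supseteq U_{i+1}$ has $a\notin\operatorname{Safe}(G)$. The means under $\mathbb P_G$ and $\mathbb P_H$ agree on $U_{i+1}$.

Stop just before the first pull outside $U_{i+1}$ at or after $s$, and at $F_{i+1}(s)-1$ at the latest. The events defining $q_a$ are determined at this time. Up to it, the means of the pulled arms can differ only in rounds before $s$. Lemma 1, Jensen's inequality and Lemma 2 now give
$$q_a^2\le\frac{e^s}M\sum_l\mathbb P_G(a\text{ is pulled in }I_l)\le\frac{15Ne^s}{\log M}\le\frac{15\,s\,e^s}{2^{2^s}\log2}.$$
Choose $s_0$ so that the last expression is at most $(4K^2)^{-2}$ for all $s\ge s_0$. Then $\sum_aq_a\le1/(4K)$, which completes the induction. ∎

**Count the forced visits.** Write $\lambda=\lambda_m(T)$. If $N>\log\lambda$, there is nothing to prove. Otherwise put
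$$s_1=\max\{s_0,\lceil N\rceil\},\qquad M=\lfloor(\lambda-s_1)/5\rfloor.$$
For $T\ge T_0(K)$ we have $M\ge\lambda/6$. Since $s_1\le A_m^{(s_1-1)}(1)$,
$$F_m^{(M)}(s_1)\le A_m^{(\lambda-1)}(1)<T.$$
So Lemma 3 applies to each interval $I_l=[F_m^{(l-1)}(s_1),F_m^{(l)}(s_1)-1]$, $l\in[M]$, and gives
$$\mathbb P_H(\text{some arm outside }U_m\text{ is pulled in }I_l)\ge3/4.\tag{6}$$

*Odd depth.* Here $U_m=\operatorname{Safe}(H)$. By (6), some $a\notin\operatorname{Safe}(H)$ has average visit probability at least $3/(4K)$ under $\mathbb P_H$. Lemma 2 yields
$$N\ge\frac{\log M}{20K}\ge c\log\lambda.$$

*Even depth.* Here $U_m=\Phi(H)$. We balance exploration against the chance of confusing two states, as in Bubeck et al. (2013, Theorem 6). Let $Y$ be the event that at most $4N$ pulls fall outside $H$. Markov's inequality gives $\mathbb P_H(Y)\ge3/4$. By (6), some $a\notin\Phi(H)$ satisfies
$$\frac1M\sum_l\mathbb P_H(Y,\ a\text{ is pulled in }I_l)\ge\frac1{2K}.$$
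Choose a state $G\supseteq H$ with $a\notin\operatorname{Safe}(G)$. The means under $\mathbb P_G$ and $\mathbb P_H$ agree on $H$. Apply Lemma 1, stopping just before the $(\lfloor4N\rfloor+1)$-st pull outside $H$ or at $T$. With Jensen's inequality and Lemma 2, this gives
$$\frac1{4K^2}\le e^{4N}\,\frac{15N}{\log M}.$$
Thus $\log M\le60K^2e^{5N}$, and $N\ge c\log\log\lambda$ for $T\ge T_0(K)$. This proves Theorem 2. ∎

### 6.3. Proof of Theorem 3

A bad pull costs at most $1$, so we count bad pulls. Extend the environment beyond $T$ by freezing its means. Given the past and the starting time of a trial or stage, the remaining environment is deterministic and obeys $\mathcal P$, and the remaining noise is fresh. All bounds below hold uniformly under this conditioning. For finite depth, take $T$ large enough that $\lambda_m(T)\ge16$.

**Lemma 4 (Monitors).** *Suppose the sampling times are deterministic, and sampling stops at the first ring.*

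*(a) If all sampled means are at least $S$, then $\operatorname{Mon}(\gamma)$ ever rings with probability at most $2/\gamma$.*

*(b) Suppose a run of samples with means at most $S-\Delta$ begins after sample $n$. Given the past, the expected number of samples taken from this run is at most $C\log(\gamma(n+1))$.*

*(c) Suppose the arms of $B$ are pulled cyclically for $n$ consecutive rounds, each feeding a new $\operatorname{Mon}(\gamma)$ with $\gamma\le\gamma_0(n+1)^6$. If $B\not\subseteq G_t$ in all these rounds, the probability of no ring is at most $Ce^{-cn}$.*

*Proof.* For (a), the sub-Gaussian tail bound and a union bound give $\sum_n n/(\gamma n^3)\le2/\gamma$.

For (b), there is $C_1=C_1(\Delta)$ such that $w\ge C_1\log(\gamma(n+1))$ implies
$$\log\bigl(\gamma(n+w)^3\bigr)\le3\log(\gamma(n+1))+3\log w\le w\Delta^2/8.$$
For such $w$, the monitor stays silent through the first $w$ samples of the run only if their noises sum to at least $w\Delta/2$. This has probability at most $e^{-w\Delta^2/8}$. Summing over $w$ proves (b).

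For (c), some phase covers at least $n/L$ of the rounds. An arm of $B$ that is bad in this phase has a run of $w\ge\lfloor n/(KL)\rfloor$ samples there. Once $n$ exceeds a constant, $w\ge C_1\log(\gamma(n+1))$ and the preceding tail bound applies. Smaller $n$ are covered by enlarging $C$. ∎

**Bound the cost of the main stage.**

**Lemma 5.** *The expected number of bad pulls in the first $T$ rounds of a main stage is at most $C\log\lambda_m(T)$.*

*Proof.* The index of a checkpoint $s$ satisfies $k\le s\le(n_s+1)^3$. Lemma 4(c) therefore gives the following fact.

> (∗) Given the schedule, if the set audited at $s$ contains a bad arm in every round of the audit, then the trial survives this audit with probability at most $q(s)=C\exp(-cs^{1/3})$.

We divide the bad pulls into four groups.

*Audits that meet more than one phase.* The audit at $s$ has at least $s/2$ possible starting times. At most $Ln_s$ of them make it meet more than one phase. These audits contribute at most
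$$\sum_{s\in\mathcal C_1}\frac{2Ln_s^2}{s}\le2L\sum_{s\in\mathcal C_1}s^{-1/3}\le C.$$

For the remaining groups, condition on the schedule. Call an audit *exposed* if it lies within one phase and its audited set contains a bad arm. That arm is pulled at least once every $K$ rounds. By Lemma 4(b), an exposed audit of index $k$, if reached, lasts at most $C\log(k+1)$ rounds in expectation.

*Exposed audits of level $m$.* Those at checkpoints $s\le T$ have index $k\le\lambda_m(T)$. Each one after the first is reached only if the preceding one is survived. By (∗), the expected number reached is at most $1+\sum_sq(s)\le C$. They contribute at most $C\log\lambda_m(T)$.

*Exposed audits of level $j<m$.* Consider one at $s=A_{j+1}(k)$. Since $s\notin\mathcal C_{j+1}$, there is $s'\in\mathcal C_{j+1}$ with $s'<s<A_{j+1}(s')$. In particular, $k<s'$.

During this audit, $B_j=\Phi(B_{j+1})$ contains a bad arm. By (2), $B_{j+1}$ contained a bad arm in every earlier round. The audit at $s'$ samples a superset of $B_{j+1}$. So by (∗), the audit at $s$ is reached with probability at most $q(s')\le q(k)$. The total contribution is at most
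$$Cm\sum_{k\ge1}q(k)\log(k+1)\le C.$$

*Default pulls.* Consider a phase in which the default arm is bad, and let $t\le T$ be its first default round. Given that round $t$ is reached, Lemma 4(b) bounds the expected number of default pulls in this phase by $C\log(t+1)$. This suffices if $m=0$ or $t<4$.

Otherwise let $s'$ be the largest checkpoint with $2s'\le t$, so that $t<2\cdot2^{s'}$. Since $B_0=\Phi(B_1)\not\subseteq G_t$, the set $B_1$ contained a bad arm in every earlier round. The audit at $s'$ samples a superset of $B_1$, so round $t$ is reached with probability at most $q(s')$. The phase contributes at most $Cs'q(s')\le C$. There are at most $L$ phases, and the lemma follows. ∎

**Bound the cost of one trial.** We claim that each trial makes at most $C\rho_d(T)$ bad pulls in expectation before the horizon.

For odd $d$, this is Lemma 5.

For $d=\infty$, a bad pull in round $n$ of the trial means that the persistent set $B$ contains a bad arm. By (2), it contained one in all earlier rounds. Lemma 4(c) shows that such a round is reached with probability at most $Ce^{-c(n-1)}$, which is summable.

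For even $d$, we have $\mathbb Eg=7$, so screening has expected length $7KLu\le C\log\log\lambda_m(T)$. Now condition on $g$, and distinguish two cases.

- The state equals $H$ in some screening round. Then $B_m=\operatorname{Safe}(H)$ stays satisficing, and the main stage makes no bad pulls.
- The state never equals $H$ during screening. At least one of the $L$ blocks lies within a single phase. Throughout that block, some fixed arm is on the opposite side of $S$ from the one that $H$ prescribes. Screening is then passed with probability at most $e^{-u}\le1/\log\lambda_m(T)$. By Lemma 5, the main stage contributes at most $C$.

This proves the claim.

**Bound the number of trials.** Suppose the state equals $H$ forever. Then a trial for $H$ monitors only satisficing arms. By Lemma 4(a), the probability of any ring is at most $2K/\gamma_0\le1/2$ when $d=\infty$. For finite depth we have $m\le K-2$, and this probability is at most
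$$\frac2{\gamma_0}+m\sum_{k\ge1}\frac{2K}{\gamma_0k^2}\le\frac12.$$
If there is a screening step and $g\ge8/\Delta^2$, then $\sqrt{2/g}\le\Delta/2$. In that case screening fails with probability at most $KLe^{-u}\le1/2$. Hence the trial never ends with probability at least
$$p_0=\tfrac14\,\mathbb P(g\ge8/\Delta^2)>0.$$

Now consider an actual phase with state $H$. Until the phase ends, a trial behaves as it would if that state lasted forever. So each trial for $H$ that begins in the phase is the last trial to begin there with conditional probability at least $p_0$. The states are tried cyclically, so the expected total number of trials is at most $L|\mathcal G|(1+1/p_0)$.

The bound for one trial holds conditionally on the past at its start. Summing it over trials proves Theorem 3. ∎

### 6.4. Proof of Theorem 5

**Construct $\pi^+$.** Let $\eta=\log(2KT^3)$. A *window* consists of $w$ successive pulls of one arm, not necessarily in adjacent rounds. It is *alarming* if $w\ge\eta$ and
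$$\sum_{t\text{ in the window}}(S-r_t)>2\sqrt{2w\eta}.$$
The policy $\pi^+$ follows $\pi$ until an alarming window appears. It then switches permanently to cycling through the arms. It stays on each arm until an alarming window appears within that stay.

**Control all windows.** Let $\Omega$ be the event that the noise in every window sums to at most $\sqrt{2w\eta}$ in absolute value. A window is specified by its arm, the rank of its first pull, and its length, so there are at most $KT^2$ of them. Whether a round belongs to a given window is known before its noise is drawn. The sub-Gaussian martingale inequality therefore gives $\mathbb P(\Omega^c)\le2KT^2e^{-\eta}=1/T$. So $\Omega^c$ contributes at most $1$ to the regret.

On $\Omega$, two facts hold.

1. An alarming window carries regret greater than $\sqrt{2w\eta}\ge\eta$. In particular, it contains a bad pull.
2. A non-alarming window of bad pulls carries regret $x\le18\eta/\Delta$. Indeed, either $x\le w<\eta$, or $w\Delta\le x\le3\sqrt{2w\eta}$. With one further pull, the regret is at most $19\eta/\Delta$.

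**Bound the regret.** Before the switch, apply the second fact to each phase and each arm that is bad in it. On $\Omega$, the regret before the switch is at most $19KL'\eta/\Delta$.

After the switch, the first fact shows that a stay begun on a satisficing arm cannot end within the same phase. Each phase thus meets at most $K$ stays on bad arms: one inherited from the previous phase and at most $K-1$ new ones. On $\Omega$, the regret after the switch is also at most $19KL'\eta/\Delta$. This proves the logarithmic bound.

For the other bound, the expected regret before the switch is at most $R_T^S(\pi;\nu)$. By the first fact and Markov's inequality,
$$\mathbb P(\text{a switch occurs},\ \Omega)\le R_T^S(\pi;\nu)/\eta.$$
Therefore
$$R_T^S(\pi^+;\nu)\le1+R_T^S(\pi;\nu)+\frac{19KL'}{\Delta}R_T^S(\pi;\nu)\le1+\frac{20KL'}{\Delta}R_T^S(\pi;\nu).\qquad∎$$

## 7. Conclusion

For every finite set of admissible threshold-crossing patterns, one integer determines how minimax satisficing regret grows with the horizon. Regret is bounded exactly when every state contains a persistent set. Otherwise it lies in a hierarchy that starts at $\log T$ and descends through the inverse-Ackermann functions. Each of these rates is compatible with a logarithmic guarantee under misspecification.

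Our bounds are sharp in $T$ for a fixed structure and margin; the optimal dependence on $K$, $L$ and $\Delta$ remains open. The classification also does not cover prior knowledge of the numerical means, under which one satisficing arm could signal the failure of another. Finally, the audits rely on the means being fixed in advance, so change points that react to the learner require a separate analysis.
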